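# Asymptotically Optimal Private Selection of a Posterior in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian analysis of sensitive data can be published by choosing, from a public list of $N$ distributions, one that is close to the true posterior. Let $\mathrm{OPT}$ be the distance from the posterior to the list, and suppose that one record moves the posterior by at most $\Delta$. Under $\epsilon$-differential privacy, the exponential mechanism guarantees error about $\mathrm{OPT}+2\Lambda$, where $\Lambda=\Delta\ln N/\epsilon$. This guarantee is the same for every metric.

We determine the best guarantee of this kind for Hellinger distance. For fixed $\epsilon$ and $N\to\infty$, it is

$$\sqrt{(\mathrm{OPT}+\Lambda)^2+\Lambda^2}+o(\Lambda),$$

uniformly in $\mathrm{OPT}$. A purely private mechanism attains it with high probability for every model and every list. A matching lower bound, for mechanisms that answer from the list, holds for a suitable list in the Dirichlet-multinomial model, even under $(\epsilon,1/N)$-differential privacy.

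The upper bound holds in every Hilbert space. For $\epsilon\le1$, it also holds with smooth sensitivity in place of $\Delta$ when the smoothing parameter is $o(\epsilon/\ln N)$. The construction is asymptotic, and we do not claim that it is efficient.

## KEYWORDS

Differential privacy, Bayesian inference, Hellinger distance, private selection, lower bounds

## 1 INTRODUCTION

A posterior distribution reveals information about the records from which it was computed, so it must be randomized before publication. The paper *Tailoring Differentially Private Bayesian Inference to Distance Between Distributions* [15] proposes to measure both sensitivity and error in Hellinger distance. It scores each of $N$ candidate posteriors by its distance to the true one and runs the exponential mechanism, calibrated to global or smooth sensitivity.

The resulting error guarantee has leading term $2\Delta\ln N/\epsilon$. The paper closes by observing that the measured privacy loss is below the budget, and suggests turning this slack into accuracy.

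That guarantee uses only the triangle inequality. We ask how much can be gained by using the geometry of Hellinger distance, and we answer the question exactly to leading order. The cost of privacy, measured as the error in excess of $\mathrm{OPT}$, turns out to depend on how well the list fits the data. It is $\sqrt2\,\Lambda$ when the true posterior is on the list, and it decreases to $\Lambda$ as the posterior moves away.

**Main contributions.** In this summary $\epsilon$ is fixed, $N\to\infty$, and mechanisms answer from the list.

- We construct an $\epsilon$-differentially private mechanism with error at most $\sqrt{(\mathrm{OPT}+\Lambda)^2+\Lambda^2}+o(\Lambda)$, with probability $1-o(1)$. It does not need to know $\mathrm{OPT}$, and the bound does not depend on any dimension (Theorem 3.1).
- We prove a matching lower bound for every ratio $\mathrm{OPT}/\Lambda$. The hard instance is a list of $N$ possible posteriors in a Dirichlet-multinomial model with a strong prior, and the bound allows $\delta\le1/N$ (Theorem 3.2).
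- For $\epsilon\le1$ and $\gamma=o(\epsilon/\ln N)$, we replace $\Delta$ by the $\gamma$-smooth sensitivity while keeping $\delta=0$ (Theorem 3.3).
- As a consequence, we halve the exponential mechanism's regret bound for maximizing over $N$ linear scores of a query with bounded $\ell_2$ sensitivity (Corollary 6.2).

**Related Work.**

Private Bayesian inference has been approached through posterior sampling, by Dimitrakakis et al. [5] and Wang et al. [16], and through noise on the posterior's parameters, by Zhang et al. [17] and Foulds et al. [9]. Our results bear on three further topics.

1) *Private selection.* The exponential mechanism is due to McSherry and Talwar [13]. Permute-and-flip, by McKenna and Sheldon [12], is never worse but has the same worst-case leading term. The factor two can be dropped for monotone scores [7], but distance scores are not monotone in general. Aldà and Simon [1] give regularity conditions under which the exponential mechanism is optimal.

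2) *Geometry and privacy.* Hardt and Talwar [10] developed packing lower bounds, and our lower bound is of that type. Imola et al. [11] study mechanisms on finite metric spaces through linear programming. Boedihardjo, Strohmer, and Vershynin [3] bound the optimal error on connected metric spaces, up to constant factors in the error and the privacy parameter. Their upper bound is the exponential mechanism on a net. These works do not determine the sharp error in Hilbert space.

3) *Repairing non-private mechanisms.* Distance-penalized envelopes of output probabilities were used by Borgs et al. [4] and Fitzsimons [8], and input smoothing was used by Zou [18]. We also borrow mixing with the uniform distribution, as in Balcer and Vadhan [2], and the private estimation of a noise scale, as in Dwork and Lei [6]. Normalizing an envelope usually costs a factor two in $\epsilon$, which would erase our gain. Our new ingredients are a selection rule whose envelope has mass polylogarithmic in $N$, and a Gaussian averaging that makes normalization almost free.

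## 2 PRELIMINARIES

**Bayesian Inference.**

Datasets are sequences $\mathbf x\in\mathcal X^n$ over a finite universe. Two datasets are adjacent if they differ in one record. A statistic $f$ maps each dataset to a probability distribution, and our main example is the posterior map $\mathsf{BI}$.

In the Dirichlet-multinomial model with prior $\mathsf{DL}(\boldsymbol\alpha)$, we have $\mathsf{BI}(\mathbf x)=\mathsf{DL}(\boldsymbol\alpha+\mathbf y)$, where $\mathbf y$ is the vector of category counts. As in [15], $\mathcal R_{\mathrm{post}}$ denotes the set of all possible posteriors.

**Hellinger Distance.**

For densities $p,q$ with respect to a common measure,

$$\mathcal H(p,q)=\Big(1-\int\sqrt{pq}\Big)^{1/2}=\big\|\sqrt{p/2}-\sqrt{q/2}\big\|_{L^2}.$$

Thus $p\mapsto\sqrt{p/2}$ is an isometric embedding into a Hilbert space.

**Differential Privacy.**

*Definition 2.1.* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if

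$$\Pr[\mathcal M(\mathbf x)\in A]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in A]+\delta$$

for all adjacent $\mathbf x,\mathbf x'$ and all events $A$. If $\delta=0$, it is $\epsilon$-differentially private.

*Definition 2.2.* The sensitivity of $f$ is the maximum of $\mathcal H(f(\mathbf x),f(\mathbf x'))$ over adjacent datasets. A positive function $S$ is a $\gamma$-smooth bound for $f$ if, for all adjacent datasets,

$$\mathcal H(f(\mathbf x),f(\mathbf x'))\le S(\mathbf x)\le e^\gamma S(\mathbf x').$$

The smooth sensitivity of Nissim et al. [14] is the least such bound.

**The Error Function.**

For $D,t\ge0$, put

$$\Phi(D,t)=\sqrt{(D+t)^2+t^2}.$$

**Lemma 2.3.** *For all $D,t,u\ge0$:*

*(a) $D\le\Phi(D,t)\le D+2t$, and $\Phi$ is nondecreasing and 1-Lipschitz in $D$;*

*(b) $\Phi(D,t+u)\ge\Phi(D,t)+u$;*

*(c) $\Phi(\Phi(D,t),u)\le\Phi(D,t+u)$.*

*Proof.* Part (a) is immediate. Part (b) follows from $\partial_t\Phi=(D+2t)/\Phi\ge1$. For (c), the square of the left side is

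$$\Phi(D,t)^2+2u\,\Phi(D,t)+2u^2\le\Phi(D,t)^2+2u(D+2t)+2u^2=\Phi(D,t+u)^2.\qquad\square$$

## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

Fix a statistic $f$ and a public list $\mathcal R=\{r_1,\dots,r_N\}$ of distributions. A *selection mechanism* outputs an element of $\mathcal R$. The list may be $\mathcal R_{\mathrm{post}}$, as in [15], or any other list. Shorter lists are natural because $\mathcal R_{\mathrm{post}}$ can be exponentially large in the number of categories.

Write $\mathcal H_{(1)}(\mathbf x)\le\dots\le\mathcal H_{(N)}(\mathbf x)$ for the sorted distances from $f(\mathbf x)$ to the candidates. Put $\mathrm{OPT}(\mathbf x)=\mathcal H_{(1)}(\mathbf x)$, and

$$L=\ln N,\qquad \eta=L^{-1/7}.$$

**Theorem 3.1 (upper bound).** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $\epsilon\ge N^{-2}$, and let $f$ have sensitivity at most $\Delta>0$. There is an $\epsilon$-differentially private selection mechanism $\mathcal M_\Phi$ such that, for every $\mathbf x$, with probability at least $1-e^{-\sqrt L}$,*

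$$\mathcal H\big(f(\mathbf x),\mathcal M_\Phi(\mathbf x)\big)\le\min_{1\le m\le N}\Phi\Big(\mathcal H_{(m)}(\mathbf x),\ \frac\Delta\epsilon\Big(\ln\frac Nm+11\eta L\Big)\Big).$$

*In particular, the error is at most $\Phi\big(\mathrm{OPT}(\mathbf x),(1+11\eta)\Delta L/\epsilon\big)$. The same holds for statistics and lists in any Hilbert space.*

**Theorem 3.2 (lower bound).** *Let $\epsilon>0$ and $N\ge3$ satisfy $t:=\lfloor(L-2\ln L)/\epsilon\rfloor\ge2$, and let $d\ge0$ be an integer. There is a Dirichlet-multinomial model with $2N$ categories and a symmetric prior, and a list $\mathcal R\subset\mathcal R_{\mathrm{post}}$ of size $N$, with the following property.*

*Let $\Delta$ be the sensitivity of $\mathsf{BI}$. For every $(\epsilon,1/N)$-differentially private selection mechanism $\mathcal M$, there is a dataset $\mathbf x$ with $|\mathrm{OPT}(\mathbf x)-d\Delta|\le\Delta$ and*

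$$\Pr\Big[\mathcal H\big(\mathsf{BI}(\mathbf x),\mathcal M(\mathbf x)\big)\ge\Phi\big(\mathrm{OPT}(\mathbf x),(t-2)\Delta\big)\Big]\ge1-\frac{t+1}{L^2}.$$

For fixed $\epsilon$, both $(1+11\eta)\Delta L/\epsilon$ and $(t-2)\Delta$ equal $(1+o(1))\Lambda$. Since $\Phi$ is $\sqrt2$-Lipschitz in its second argument, the two theorems agree up to $o(\Lambda)$, uniformly in $\mathrm{OPT}$. The table gives the limiting excess error in units of $\Lambda$.

| $\mathrm{OPT}/\Lambda$ | $0$ | $1$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| Exponential mechanism | $2$ | $2$ | $2$ | $2$ |
| Optimal | $\sqrt2$ | $\sqrt5-1$ | $\sqrt{17}-3$ | $1$ |

**Theorem 3.3 (smooth sensitivity).** *Let $N\ge N_0$ and $1/N\le\epsilon\le1$. Let $S$ be a $\gamma$-smooth bound for $f$, where $0<\zeta:=\sqrt{3\gamma L/\epsilon}\le1/4$. There is an $\epsilon$-differentially private selection mechanism whose error at every $\mathbf x$ is, with probability at least $1-2e^{-\sqrt L}$, at most*

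$$\Phi\Big(\mathrm{OPT}(\mathbf x),\ \frac{(1+11\eta)e^{5\zeta}}{1-2\zeta}\cdot\frac{S(\mathbf x)L}{\epsilon}\Big).$$

The smoothing parameter of [15] satisfies $\gamma\le\epsilon/(2\ln(1/\delta))$, so $\zeta\to0$ whenever $\delta=N^{-\omega(1)}$. In that regime, Theorem 3.3 keeps the same $S$, removes $\delta$, and lowers the leading term of the guarantee from $2S(\mathbf x)L/\epsilon$ to $\sqrt2\,S(\mathbf x)L/\epsilon$.

These are worst-case statements over lists, and a particular list may admit much smaller error. The hard list is a proper subset of $\mathcal R_{\mathrm{post}}$. We do not determine the sharp constant for lists that contain every value of $f$, or for mechanisms allowed to answer outside the list. The constant $N_0$ given by our proof is very large.

## 4 MECHANISM PROPOSITION

### 4.1 Baseline Mechanism

The exponential mechanism outputs $r$ with probability proportional to $\exp(-\epsilon\mathcal H(f(\mathbf x),r)/2\Delta)$. Here $\Delta$ bounds the sensitivity of every score. For $\mathcal R=\mathcal R_{\mathrm{post}}$, the sensitivity of $\mathsf{BI}$ is exactly the quantity $GS$ of [15].

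With probability at least $1-\beta$, the error is at most $\mathrm{OPT}+2\Delta\ln(N/\beta)/\epsilon$ [7]. This analysis is tight for the mechanism. If all candidates but one are at distance $\mathrm{OPT}+2\Delta(L-\ln L)/\epsilon$, then the nearest is chosen with probability $O(1/L)$.

### 4.2 $\mathcal M_\Phi$: Smoothed Shortlist Mechanism

We work with points $c_1,\dots,c_N$ and an input $z$ in a Hilbert space $E$. We may assume that $E$ is finite-dimensional. Indeed, if $\Pi$ projects onto the span of the $c_j$, then $z\mapsto(\Pi z,\|z-\Pi z\|)$ is 1-Lipschitz and preserves all distances to the $c_j$.

Throughout Sections 4–6, $N$ exceeds a sufficiently large absolute constant. In particular, $\eta\le1/24$.

*4.2.1 Shortlists.* A *profile* is a vector $a\in[0,\infty)^N$, thought of as a list of distances to the candidates. Write $a_{(1)}\le\dots\le a_{(N)}$ for its sorted entries, breaking ties by index, and put

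$$\Psi(a)=\min_{1\le m\le N}\Phi\big(a_{(m)},\ln(N/m)\big).$$

Let $m(a)$ be the smallest minimizer. The *shortlist* $T(a)$ consists of the indices of the $m(a)$ smallest entries, and its radius is $D(a)=a_{(m(a))}$.

By Lemma 2.3(a), $\Psi$ is 1-Lipschitz in the sup norm, and

$$a_{(1)}\le D(a)\le\Psi(a)\le a_{(1)}+2L.\tag{1}$$

A uniform draw from the shortlist is therefore accurate. The next two steps make it private.

*4.2.2 Envelope.* Let $\rho(a,b)$ be the infimum of all $t\ge\|a-b\|_\infty$ for which there are $\kappa\in\mathbb R$ and $v\in E$ with $\|v\|\le t$ and

$$a_j^2-b_j^2=\kappa-2\langle c_j,v\rangle\quad\text{for all }j.\tag{2}$$

This is how squared distances change when an input moves by $v$. The function $\rho$ may be infinite, is symmetric, and satisfies the triangle inequality.

With $\lambda=1+2\eta$, define

$$q_j(b)=\sup\Big\{\frac{e^{-\lambda\rho(a,b)}}{m(a)}:\ a\text{ is a profile with }j\in T(a)\Big\}.$$

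The triangle inequality and the choice $a=b$ give

$$0\le q_j\le1,\qquad q_j(b')\ge e^{-\lambda\rho(b,b')}q_j(b),\qquad\sum_jq_j(b)\ge1.\tag{3}$$

Call $b$ *regular* if some $z\in E$ satisfies $\|z-c_j\|\le(1+\eta)b_j$ for all $j$. Put $\bar q_j(b)=q_j(b)$ for regular $b$, and $\bar q_j(b)=0$ otherwise.

*4.2.3 Random Profiles.* Set

$$h=\eta L,\qquad\sigma=\frac{\eta h}{16\sqrt L}=\frac{L^{3/14}}{16}.$$

Let $g\in E$ and $g_0\in\mathbb R$ be independent standard Gaussians. Define the profile $b=b(z,g,g_0)$ by

$$b_j^2=\|z-c_j\|^2+h^2+2\sigma\big(\langle g,z-c_j\rangle+hg_0\big).\tag{4}$$

If some right side is negative, set $\bar q_j(b)=0$ for all $j$. Finally, let

$$Q_j(z)=\mathbb E\,\bar q_j\big(b(z,g,g_0)\big),\qquad Z(z)=\sum_jQ_j(z).$$

The integrands are measurable, because regular profiles form a closed set and, by (3), $q_j$ is continuous along the family (4).

*Definition 4.1.* Define

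$$K(j\mid z)=\frac{Q_j(z)+N^{-2}}{Z(z)+N^{-1}}.$$

The mechanism $\mathcal M_\Phi$ embeds $f(\mathbf x)$ and the $r_j$ in Hilbert space and multiplies them by $\epsilon/((1+6\eta)\Delta)$, obtaining $z$ and the $c_j$. It then outputs $r_j$ with probability $K(j\mid z)$.

## 5 PRIVACY PROOF

The proof rests on two properties. The *counting property* says that the envelope has total mass at most $L^5$ at regular profiles. The *flatness property* says that, after Gaussian averaging, the logarithm of this mass has a small gradient.

### 5.1 Counting Property of $\mathcal M_\Phi$

Suppose that many different candidates are shortlisted by profiles near $b$. The inner product then forces one of these profiles to be fairly close to many of the candidates. That profile would have preferred a longer shortlist. The next lemma makes this quantitative.

**Lemma 5.1.** *Let $b$ be regular and let $t\ge1$. Put*

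$$w_j(t)=\max\{1/m(a):\ \rho(a,b)<t,\ j\in T(a)\},$$

*with $\max\emptyset=0$. Then*

$$\sum_jw_j(t)\le8e^3(L+t+1)^3e^{(1+\eta)t}.$$

*Proof.* Put $\tau=(1+\eta)t$. For each $j$ with $w_j(t)>0$, choose a profile $a^j$ attaining the maximum. By (2), there are $\kappa_j$ and $v_j$ with $\|v_j\|\le t$ such that

$$(a^j_i)^2=b_i^2+\kappa_j-2\langle c_i,v_j\rangle\quad\text{for all }i.\tag{5}$$

By (1), $D(a^j)$ lies in $[b_{(1)}-t,\ b_{(1)}+t+2L]$. Group the indices $j$ by the two integers

$$\mu=\lfloor\ln m(a^j)\rfloor,\qquad D=\lfloor D(a^j)\rfloor+1.$$

There are at most $(L+1)(2L+2t+2)$ groups. Fix a nonempty group $C$.

*Step 1: a profile close to the whole group.* For $j\in C$ we have $a^j_j\le D$, and hence $b_j\le D+t$. By regularity, the points $c_j$ with $j\in C$ lie in a ball of radius $(1+\eta)(D+t)$.

Let $I,J$ be independent and uniform on $C$, and let $\bar c=\mathbb Ec_J$. The mean minimizes expected squared distance, so

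$$\mathbb E\|c_J-\bar c\|^2\le(1+\eta)^2(D+t)^2.$$

By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E(a^J_I)^2=\mathbb E(a^J_J)^2+2\,\mathbb E\langle c_J-\bar c,v_J\rangle\le D^2+2\tau(D+\tau)=\Phi(D,\tau)^2.$$

Put $D'=\Phi(D,\tau)$. It follows that for some $j\in C$, the entries $(a_i)_{i\in C}$ of the profile $a=a^j$ have average at most $D'$.

*Step 2: from the average to a count.* Let $A=2L+2\tau+1$. By (1) and Lemma 2.3(a), every entry of $a$ is at least

$$D(a)-2L\ge D-1-2L\ge D'-A.$$

Markov's inequality, applied to $a_I-(D'-A)$, gives $\Pr[a_I>D'+1]\le A/(A+1)$. Therefore

$$m':=\#\{i:a_i\le D'+1\}\ge\frac{|C|}{A+1}.$$

*Step 3: optimality of the shortlist.* Put $u=\ln(N/m(a))$ and $u'=\ln(N/m')$. The definition of $m(a)$ and Lemma 2.3(a),(c) give

$$\Phi(D,u)-1\le\Phi(D(a),u)\le\Phi(D'+1,u')\le\Phi(D,\tau+u')+1.$$

By Lemma 2.3(b), $u\le\tau+u'+2$. Hence

$$m'\le m(a)e^{\tau+2}\le e^{\mu+\tau+3}.$$

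The group $C$ thus contributes at most $|C|e^{-\mu}\le(A+1)e^{\tau+3}$ to the sum. Multiply by the number of groups and use $A+1\le4(L+t+1)$. $\square$

**Lemma 5.2.** *For every regular profile $b$,*

$$\sum_jq_j(b)\le L^5,\qquad\sum_{j:\ b_j>\Psi(b)+2\eta L}q_j(b)\le L^5e^{-\eta^2L/2}.$$

*Proof.* Split the supremum defining $q_j(b)$ according to the integer $t\ge1$ with $t-1\le\rho(a,b)<t$. This gives

$$q_j(b)\le\sum_{t\ge1}e^{-\lambda(t-1)}w_j(t).$$

By Lemma 5.1, the terms with a given $t$ sum over $j$ to at most $8e^5(L+t+1)^3e^{-\eta t}$. Moreover,

$$8e^5\sum_{t\ge1}(L+t+1)^3e^{-\eta t/2}=O(L^3/\eta+\eta^{-4})\le L^5.$$

This proves the first bound.

If $j\in T(a)$, then (1) gives

$$b_j\le\Psi(a)+\rho(a,b)\le\Psi(b)+2\rho(a,b).$$

So only terms with $t>\eta L$ are needed for the indices in the second sum. For these terms, $e^{-\eta t}\le e^{-\eta^2L/2}e^{-\eta t/2}$. $\square$

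### 5.2 Flatness Property of $\mathcal M_\Phi$

Put $s_j(z)=\sqrt{\|z-c_j\|^2+h^2}$. Let $G(z)$ be the event that

$$|\langle g,z-c_j\rangle+hg_0|\le4\sqrt L\,s_j(z)\quad\text{for all }j.$$

The $j$-th variable is a centered Gaussian with variance $s_j(z)^2$. A union bound shows that $G(z)$ fails with probability at most $2N^{-7}$.

On $G(z)$, equation (4) gives $|b_j^2-s_j^2|\le\eta h\,s_j/2$. Since $s_j\ge h$, the profile is defined and satisfies

$$|b_j-s_j(z)|\le\frac{\eta h}2,\qquad b_j\ge\frac{s_j(z)}{1+\eta}.\tag{6}$$

In particular, $b$ is regular on $G(z)$. By (3),

$$Z(z)\ge1-2N^{-7}\quad\text{for all }z.\tag{7}$$

**Lemma 5.3.** *The function $\ln(Z+N^{-1})$ is $\eta$-Lipschitz on $E$.*

*Proof.* Fix $z$ and a unit vector $v$. For real $r$, set

$$g'=g-\frac{rv}\sigma,\qquad g_0'=g_0-\frac{r\langle g,v\rangle}h+\frac{r^2}{2\sigma h}.$$

Expanding (4) shows that $b(z+rv,g',g_0')=b(z,g,g_0)$. The map $(g,g_0)\mapsto(g',g_0')$ is affine with Jacobian one.

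Let $F(g,g_0)=\sum_j\bar q_j(b(z,g,g_0))$, and let $\varphi$ denote standard Gaussian densities. A change of variables gives

$$Z(z+rv)=\int F(g,g_0)\,\varphi(g')\,\varphi(g_0')\,dg\,dg_0.$$

By Lemma 5.2, $0\le F\le L^5$, so we may differentiate under the integral at $r=0$:

$$\partial_vZ(z)=\mathbb E\Big[F\cdot\langle g,v\rangle\Big(\frac1\sigma+\frac{g_0}h\Big)\Big].$$

Let $p=\ln(2L^5)$, with conjugate exponent $p'$. Since $\mathbb EF=Z(z)\ge1/2$,

$$\|F\|_{p'}\le(L^5)^{1/p}Z(z)^{1-1/p}\le e\,Z(z).$$

A standard Gaussian has $L^p$ norm at most $\sqrt p$. Hölder's inequality and the independence of $g$ and $g_0$ now give

$$\frac{|\partial_vZ(z)|}{Z(z)}\le e\sqrt p\,\Big(\frac1\sigma+\frac{\sqrt p}h\Big)=O\big(L^{-3/14}\sqrt{\ln L}\big)\le\eta.$$

Adding $N^{-1}$ to the denominator only decreases this ratio. Integrating along segments completes the proof. $\square$

### 5.3 $\epsilon$-Differential Privacy

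**Lemma 5.4.** *Let $r\ge N^{-4}$ and $\|z-z'\|\le r$. Then $K(j\mid z)\le e^{(1+6\eta)r}K(j\mid z')$ for all $j$.*

*Proof.* Put $v=z'-z$. Use the same $(g,g_0)$ to define $b=b(z,g,g_0)$ and $b'=b(z',g,g_0)$. Consider the event

$$G(z)\cap G(z')\cap\{|\langle g,v\rangle|\le4\sqrt L\,r\},$$

which fails with probability at most $4N^{-7}+2N^{-8}\le N^{-6}$.

By (4), $(b_j')^2-b_j^2=\kappa-2\langle c_j,v\rangle$ for a number $\kappa$ independent of $j$. Write $s_j=s_j(z)$ and $s_j'=s_j(z')$, so that $|s_j-s_j'|\le r$ and $s_j+s_j'\ge2h$. On the event above, (6) gives

$$|b_j'-b_j|=\frac{|(s_j')^2-s_j^2+2\sigma\langle g,v\rangle|}{b_j+b_j'}\le(1+\eta)\Big(1+\frac\eta4\Big)r\le\lambda r.$$

On that event, therefore, both profiles are regular and $\rho(b,b')\le\lambda r$. By (3),

$$Q_j(z)\le e^{\lambda^2r}Q_j(z')+N^{-6}.$$

Since $N^{-6}\le rN^{-2}\le(e^{\lambda^2r}-1)N^{-2}$, we obtain

$$Q_j(z)+N^{-2}\le e^{\lambda^2r}\big(Q_j(z')+N^{-2}\big).$$

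By Lemma 5.3, the denominators of $K$ differ by a factor of at most $e^{\eta r}$. Finally, $\lambda^2+\eta\le1+6\eta$. $\square$

For adjacent datasets, the scaled inputs are within $r=\epsilon/(1+6\eta)$ of each other. If $\epsilon\ge N^{-2}$, then $r\ge N^{-4}$. Hence $\mathcal M_\Phi$ is $\epsilon$-differentially private.

## 6 ACCURACY ANALYSIS

### 6.1 Accuracy Bound for $\mathcal M_\Phi$

**Lemma 6.1.** *Let $a=(\|z-c_j\|)_j$ be the true profile of $z$, and let $J\sim K(\cdot\mid z)$. Then*

$$\Pr[a_J>\Psi(a)+4\eta L]\le e^{-\sqrt L}.$$

*Proof.* On $G(z)$, (6) gives

$$a_j-\eta h/2\le b_j\le a_j+h+\eta h/2,$$

and therefore $\Psi(b)\le\Psi(a)+h+\eta h/2$. Recall that $h=\eta L$. On $G(z)$, every index with $a_j>\Psi(a)+4\eta L$ thus satisfies $b_j>\Psi(b)+2\eta L$.

Apply the second bound of Lemma 5.2 on $G(z)$, and the bound $\sum_j\bar q_j\le L^5$ on its complement. The numerators of $K$ over these indices sum to at most

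$$L^5e^{-L^{5/7}/2}+2L^5N^{-7}+N^{-1}\le e^{-\sqrt L}.$$

By (7), the denominator is at least one. $\square$

*Proof of Theorem 3.1.* Privacy was proved in Section 5.3. By Lemma 2.3(b), for every $m$,

$$\Psi(a)+4\eta L\le\Phi\big(a_{(m)},\ln(N/m)+4\eta L\big).$$

The function $\Phi$ is homogeneous of degree one. Undo the scaling of Definition 4.1 in Lemma 6.1, and use

$$(1+6\eta)\big(\ln(N/m)+4\eta L\big)\le\ln(N/m)+11\eta L.\qquad\square$$

### 6.2 Accuracy Bound with Smooth Sensitivity

*Proof of Theorem 3.3.* Put $V=3L$, so that $V\gamma/\zeta=\zeta\epsilon$. The mechanism has two steps.

1. Draw a standard Laplace variable $W$. Let $Y$ be $\ln S(\mathbf x)+3\zeta+\zeta W/V$, rounded up to a multiple of $\zeta$.
2. Put
$$u=\frac V\zeta\big(\ln S(\mathbf x)-Y+\zeta\big),\qquad\theta=\frac1{1+e^u}.$$
With probability $\theta$, run $\mathcal M_\Phi$ with sensitivity parameter $e^Y$ and budget $(1-2\zeta)\epsilon$. Otherwise output a uniform element of $\mathcal R$.

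*Privacy.* The function $\ln S$ has sensitivity at most $\gamma$, so the first step is $\zeta\epsilon$-differentially private.

Fix $Y$ and adjacent datasets $\mathbf x,\mathbf x'$. Their values of $u$ differ by at most $\zeta\epsilon$. Hence $\theta$ and $1-\theta$ each change by a factor of at most $e^{\zeta\epsilon}$. There are two cases.

- If $\min(S(\mathbf x),S(\mathbf x'))\le e^Y$, then $\mathcal H(f(\mathbf x),f(\mathbf x'))\le e^Y$. Lemma 5.4 applies to this pair, so output probabilities change by a factor of at most $e^{\zeta\epsilon+(1-2\zeta)\epsilon}$.
- Otherwise $u>V$, and so $\theta<N^{-3}$, on both datasets. All output probabilities then lie in $[(1-N^{-3})/N,\ (1+N^{-2})/N]$. Their ratio is at most $e^{3N^{-2}}\le e^{\epsilon/2}$.

In both cases the privacy loss of the second step is at most $(1-\zeta)\epsilon$. Composition gives $\epsilon$-differential privacy.

*Accuracy.* Except with probability $N^{-3}$, we have $|W|\le V$. In that case

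$$\ln S(\mathbf x)+2\zeta\le Y\le\ln S(\mathbf x)+5\zeta.$$

It follows that $u\le-V$ and $1-\theta\le N^{-3}$. The accuracy proof of Section 6.1 holds at every input, whatever sensitivity parameter is supplied. Apply it with $e^Y\le e^{5\zeta}S(\mathbf x)$. The total failure probability is at most $e^{-\sqrt L}+2N^{-3}\le2e^{-\sqrt L}$. $\square$

### 6.3 Accuracy Bound for Linear Scores

The remainder in Theorem 3.1 does not grow with $\mathrm{OPT}$, so we may send the candidates to infinity.

**Corollary 6.2.** *Let $N\ge N_0$ and $\epsilon\ge N^{-2}$. Let $F:\mathcal X^n\to\mathbb R^k$ have $\ell_2$ sensitivity at most $\Delta>0$, and let $u_1,\dots,u_N$ lie in the Euclidean unit ball. There is an $\epsilon$-differentially private mechanism whose output $J$ satisfies, for every $\mathbf x$, with probability at least $1-e^{-\sqrt L}$,*

$$\langle u_J,F(\mathbf x)\rangle\ge\max_j\langle u_j,F(\mathbf x)\rangle-(1+12\eta)\frac{\Delta L}\epsilon.$$

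*Proof.* Add one coordinate to make the $u_j$ unit vectors, and extend $F$ by zero. Take the candidates $Ru_j$. As $R\to\infty$,

$$\|F(\mathbf x)-Ru_j\|=R-\langle u_j,F(\mathbf x)\rangle+O(1/R),$$

uniformly over the finitely many datasets. Also $\Phi(D,t)=D+t+O(t^2/D)$. Apply Theorem 3.1 with $R$ large enough that the remainders total at most $\eta\Delta L/\epsilon$. $\square$

## 7 LOWER BOUNDS

### 7.1 Dirichlet-multinomial Systems

*Proof of Theorem 3.2.* Use $2N$ categories, $n=2N(t+d)$ records, and the prior $\mathsf{DL}(\alpha\mathbf 1)$, with $\alpha$ chosen below.

Let $\mathbf x_0$ be a balanced dataset, with count vector $\mathbf y_0=(t+d)\mathbf 1$. For $1\le i\le N$, put $\mathbf v_i=\mathbf e_{2i}-\mathbf e_{2i-1}$. These vectors are orthogonal and have norm $\sqrt2$. Obtain $\mathbf x_i$ from $\mathbf x_0$ by moving $t$ records from category $2i-1$ to category $2i$. The candidates are

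$$r_i=\mathsf{DL}\big(\alpha\mathbf 1+\mathbf y_0+(t+d)\mathbf v_i\big)\in\mathcal R_{\mathrm{post}}.$$

*Distances.* For count vectors $\mathbf y,\mathbf y'$ with the same total,

$$1-\mathcal H^2\big(\mathsf{DL}(\alpha\mathbf 1+\mathbf y),\mathsf{DL}(\alpha\mathbf 1+\mathbf y')\big)=\prod_l\frac{\Gamma\big(\alpha+(y_l+y_l')/2\big)}{\sqrt{\Gamma(\alpha+y_l)\,\Gamma(\alpha+y_l')}}.$$

As $\alpha\to\infty$, $(\ln\Gamma)''(\alpha+y)=(1+o(1))/\alpha$ uniformly for $0\le y\le n$. Taylor's theorem gives

$$\sqrt{8\alpha}\;\mathcal H\big(\mathsf{DL}(\alpha\mathbf 1+\mathbf y),\mathsf{DL}(\alpha\mathbf 1+\mathbf y')\big)\longrightarrow\|\mathbf y-\mathbf y'\|_2.$$

There are finitely many datasets, so $\sqrt{8\alpha}\,\Delta\to\sqrt2$. Consequently, for $j\ne i$,

$$\frac{\mathcal H(\mathsf{BI}(\mathbf x_i),r_i)}\Delta\longrightarrow d,\qquad\frac{\mathcal H(\mathsf{BI}(\mathbf x_i),r_j)}\Delta\longrightarrow\sqrt{(t+d)^2+t^2}=\Phi(d,t).$$

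Fix $\alpha$ so large that all these ratios are within one of their limits. Since $\Phi(d,t)\ge d+2$, we have $|\mathrm{OPT}(\mathbf x_i)-d\Delta|\le\Delta$. By Lemma 2.3(a),(b), every output other than $r_i$ has error at $\mathbf x_i$ at least

$$\Delta\big(\Phi(d,t)-1\big)\ge\Delta\,\Phi(d+1,t-2)\ge\Phi\big(\mathrm{OPT}(\mathbf x_i),(t-2)\Delta\big).$$

*Packing.* Some $i$ satisfies $\Pr[\mathcal M(\mathbf x_0)=r_i]\le1/N$. The datasets $\mathbf x_0$ and $\mathbf x_i$ differ in $t$ records, and $e^{\epsilon t}\le N/L^2$. Applying Definition 2.1 along a path of $t$ adjacent datasets gives

$$\Pr[\mathcal M(\mathbf x_i)=r_i]\le e^{\epsilon t}\Big(\frac1N+\frac tN\Big)\le\frac{t+1}{L^2}.\qquad\square$$

Smooth sensitivity never exceeds $\Delta$, so the same example shows that the leading term of Theorem 3.3 is optimal when $\zeta\to0$.

### 7.2 The Role of the Distance

The standard packing argument shows that Theorem 3.1 has no analogue in total variation distance. Take $n=N(t+d)$ binary records, divided into $N$ equal blocks. Let $f(\mathbf x)$ be uniform on $\{(l,x_l):1\le l\le n\}$. Total variation distance is then Hamming distance divided by $n$, and $\Delta=1/n$.

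Let $r_i$ be the image of the indicator of block $i$. Let $\mathbf x_0=\mathbf 0$, and let $\mathbf x_i$ have $t$ ones, all in block $i$. Then $f(\mathbf x_i)$ is at distance $d\Delta$ from $r_i$ and at distance $(d+2t)\Delta$ from every other candidate. For fixed $\epsilon$, the packing step above forces error $\mathrm{OPT}+(2-o(1))\Lambda$.

The exponential mechanism is thus worst-case optimal to leading order for total variation distance. The improvement in Theorem 3.1 comes from the inner product underlying Hellinger distance.
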